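\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oT}{\overline{T}}
\newcommand{\leIFR}{\leq_{s\text{-IFR}}}
\newcommand{\leIFRA}{\leq_{s\text{-IFRA}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Eventual comparability of tame lifetimes and admissible patterns for the iterated ageing orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iterated ageing orderings compare two lifetimes through their $s$-iterated equilibrium distributions. They are partial orders and are hard to verify. We determine all five of them, for every large $s$, for every pair of tame lifetimes. Tame means that the support is $[0,+\infty)$, all moments are finite, the density is analytic and the tail does not oscillate, in the o-minimal sense. The $s$-IFRA, $s$-NBU, $s$-NBUFR and $s$-NBAFR orderings eventually agree with a single total order, which is read from the quotient of the densities at infinity. The $s$-IFR ordering does the same, apart from explicitly described pairs for which the transform has exactly one inflection point. The number of iterations needed depends on the pair. For general lifetimes we find all the patterns that the $s$-IFR ordering can follow over finitely many iterations: the only restriction is that a strict comparison cannot be reversed in fewer than three steps.
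\end{abstract}

\section{Introduction}
The usual way to say that one lifetime ages faster than another is to impose a shape, such as convexity, on the increasing map that carries the first distribution to the second. These transform orderings go back to van Zwet~\cite{vZ}, and their role in reliability is described in Barlow and Proschan~\cite{BP} and in Kochar and Wiens~\cite{KW}. They have two well known drawbacks. Many natural pairs of distributions are not comparable, and the map involves a quantile function that is seldom available.

Higher order ageing notions, obtained by repeatedly passing to the equilibrium distribution, were introduced by Averous and Meste~\cite{AM} and Fagiuoli and Pellerey~\cite{FP}. Navarro and Hernandez~\cite{NH} used them to study the shape of failure rates. Nanda, Hazra, Al-Mutairi and Ghitany~\cite{Nanda} defined the five corresponding orderings, $s$-IFR, $s$-IFRA, $s$-NBU, $s$-NBUFR and $s$-NBAFR, and related them for each fixed $s$. Arab and Oliveira~\cite{AO} gave a sufficient condition for the $s$-IFR ordering, based on counting sign changes over the whole half-line, and verified it for Gamma and for Weibull distributions. Arab, Hadjikyriakou and Oliveira~\cite{AHO1} treated some further pairs, extending a comparison of parallel systems due to Kochar and Xu~\cite{KX09}. They also showed that the $1$-IFR ordering does not imply the $2$-IFR ordering, and exhibited distributions whose failure rate becomes monotone only after several iterations. In \cite{AHO2} they proved, for $s=1$, that large classes of distributions are not comparable. Limit theorems for the iterates (see Harkness and Shantaram~\cite{HS}) do not decide these orderings: all Gamma distributions, for instance, have the same exponential limit up to scale. Two general questions remain. Which pairs of distributions do the iterated orderings compare? What does a comparison at one step say about the other steps?

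We answer the first question for all large $s$ and all tame lifetimes. These have support $[0,+\infty)$, finite moments, an analytic density and a non-oscillating tail (Definition~\ref{def:tame}). They include the Gamma, Weibull, lognormal, inverse Gaussian and Gompertz distributions, and the class is closed under finite mixtures and under the formation of coherent systems with independent components. Write $X\prec Y$ if the set of $a>0$ for which $f_Y(at)/f_X(t)$ is strictly decreasing near infinity is empty or has a least element. Up to scale, this is a total order on tame lifetimes, and checking it requires neither integration nor inversion. Our main result, Theorem~\ref{main}, shows that for each pair the four weaker orderings agree with $\prec$ from some step on. It shows the same for the $s$-IFR ordering, except for pairs singled out by an explicit condition on the densities, which are eventually not comparable. We do not give a bound for the step at which this happens. For the second question, Theorem~\ref{thm:pattern} describes every finite sequence of $s$-IFR comparisons that two lifetimes, not necessarily tame, can produce.

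Like the criterion in \cite{AO}, the proof of the main result rests on the variation diminishing effect of integration (Karlin~\cite{Karlin}). The new point is that, for large $s$, it suffices to control the sign changes near infinity, and that this can be done uniformly over all the tangent lines of the transform. Section~\ref{sec:def} contains the definitions and Section~\ref{sec:sign} this localization. Sections~\ref{sec:star} and \ref{sec:ifr} deal with the $s$-IFRA and the $s$-IFR orderings. Section~\ref{sec:pattern} classifies the finite patterns, and Section~\ref{sec:app} gives applications.

\section{Definitions and preliminary representations}
\label{sec:def}
By a \emph{lifetime} we mean a nonnegative random variable $X$ with a density $f_X$ and finite moments of every order, whose tail $\oF_X$ is strictly decreasing on $[0,+\infty)$. Its failure rate is $r_X=f_X/\oF_X$. Two lifetimes are \emph{equivalent} if their distributions differ only by a scale factor. A property holds \emph{ultimately} if it holds for all large values of the real argument. Throughout, $s\geq1$ is an integer and $n=s-1$.

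\begin{definition}
Put $\oT_{X,0}=f_X$ and
$$
\oT_{X,s}(x)=\frac{\int_x^\infty\oT_{X,s-1}(t)\,dt}{\int_0^\infty\oT_{X,s-1}(t)\,dt},\qquad r_{X,s}=-\frac{\oT_{X,s}^{\,\prime}}{\oT_{X,s}}.
$$
We denote by $X_s$ a random variable with tail $\oT_{X,s}$.
\end{definition}

\begin{definition}[\cite{Nanda}]
Let $c_s=\oT_{Y,s}^{-1}\circ\oT_{X,s}$. Then $X$ is smaller than $Y$ in the ordering
\begin{enumerate}
\item $s$-IFR if $c_s$ is convex;
\item $s$-IFRA if $c_s(x)/x$ is nondecreasing;
\item $s$-NBU if $c_s$ is superadditive;
\item $s$-NBUFR if $c_s'(x)\geq c_s'(0)$ for all $x\geq0$;
\item $s$-NBAFR if $c_s(x)\geq xc_s'(0)$ for all $x\geq0$.
\end{enumerate}
\end{definition}
Each ordering implies the next, and $c_s$ is linear only for equivalent lifetimes \cite{Nanda}. We use the last two orderings only for $s\geq2$. For such $s$, the closed representation in \cite{AO} reads
\begin{equation}
\label{eq:rep}
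\oT_{X,s}(x)=\frac{\dE(X-x)_+^n}{\dE X^n}=\frac{n}{\dE X^n}\int_x^\infty(t-x)^{n-1}\oF_X(t)\,dt .
\end{equation}
In particular, $c_s$ is of class $C^n$ on $[0,+\infty)$, with $c_s'>0$. For every $s\geq 1$, the variable $c_s(X_s)$ is distributed as $Y_s$, and
\begin{equation}
\label{eq:rho}
\frac{\dE Y_s}{\dE X_s}=c_{s+1}'(0)=\rho_s,\qquad
\frac{\dE Y_s^2}{\dE X_s^2}=\rho_s\rho_{s+1},\qquad\mbox{where }\
\rho_s=\frac{\dE Y^s\,\dE X^{s-1}}{\dE X^s\,\dE Y^{s-1}}.
\end{equation}
Since $c_s'(x)=f_{X_s}(x)/f_{Y_s}(c_s(x))$, we also have, for $s\geq3$,
\begin{equation}
\label{eq:second}
c_s''(x)/c_s'(x)=c_s'(x)\,r_{Y,s-1}(c_s(x))-r_{X,s-1}(x).
\end{equation}
A change of variable in (\ref{eq:rep}) gives the identity behind the criterion of \cite{AO}.

\begin{lemma}
\label{lem:V}
Let $s\geq2$, $a>0$ and $b\in\mathbb{R}$, and put
$$
\kappa=\frac{a^n\dE X^n}{\dE Y^n},\qquad H(t)=\kappa\oF_Y(at+b)-\oF_X(t).
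$$
If $z\geq0$ and $az+b\geq0$, then $c_s(z)-(az+b)$ has the sign of
$$
V(z)=\oT_{Y,s}(az+b)-\oT_{X,s}(z)=\frac{n}{\dE X^n}\int_z^\infty(t-z)^{n-1}H(t)\,dt.
$$
\end{lemma}

We now say what we mean by a non-oscillating tail, in the tradition of Hardy~\cite{Hardy}. Call a function \emph{definable} if it is definable in the Pfaffian closure of the real field. This structure is o-minimal (Speissegger~\cite{Sp}; see van den Dries~\cite{vdD} for the general theory). Only the following facts are needed.
\begin{itemize}
\item Rational functions, $\exp$ and $\log$ are definable. Definability is preserved by algebraic operations, composition, inversion and differentiation, and by taking a primitive of a continuous function on an interval.
\item A definable function on a half-line is ultimately constant or ultimately strictly monotone. Hence it has a limit in $[-\infty,+\infty]$ and its sign is ultimately constant.
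\end{itemize}

\begin{definition}
\label{def:tame}
A lifetime is \emph{tame} if its density is real analytic on $(0,+\infty)$ and definable on some half-line $[\tau,+\infty)$.
\end{definition}
We will use the functions $h_X(t)=t\,r_X(t)$ and $\gamma_X=(1/r_X)'$.

\begin{lemma}
\label{lem:tame}
Let $X$ be tame.
\begin{itemize}
\item[a)] $h_X\to+\infty$ and $h_X'>0$ ultimately. In particular, $\oF_X(at)/\oF_X(t)\to0$ for every $a>1$.
\item[b)] $\gamma_X\to0$. Unless $X$ is exponential, $\gamma_X$ is ultimately strictly monotone.
\end{itemize}
\end{lemma}
\begin{proof}
If the limit of $h_X$ were finite, $\oF_X$ would ultimately exceed a negative power of $t$, and some moment would be infinite. This gives a). It follows that $0<1/r_X(t)=o(t)$, so the limit of $\gamma_X$ is 0. If $\gamma_X$ is ultimately constant, then so is $r_X$, and $X$ is exponential by analyticity.
\end{proof}

\begin{definition}
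\label{def:prec}
For tame $X$ and $Y$, let $\mathcal{A}$ be the set of $a>0$ such that $f_Y(at)/f_X(t)$ is ultimately strictly decreasing. We write $X\prec Y$ if $\mathcal{A}$ has a least element $a^*$, or is empty, in which case $a^*=+\infty$.

If $X\prec Y$ and $a^*<+\infty$, let $\mathcal{B}$ be the set of $b\leq0$ such that $f_Y(a^*t+b)/f_X(t)$ is ultimately nonincreasing, and let $b^*=\inf\mathcal{B}$. A pair $X\prec Y$ is \emph{exceptional} if $a^*<+\infty$ and either $b^*=0$, or
$$
-\infty<b^*<0\quad\mbox{and}\quad\lim_{t\to+\infty}\frac{f_Y(a^*t+b^*)}{f_X(t)}=0.
$$
\end{definition}

\begin{remark}
\label{rem:hopital}
The quotient $\oF_Y(at+b)/\oF_X(t)$ is the mean of $af_Y(aw+b)/f_X(w)$ over $w>t$, with weight $f_X$. So the two quotients have the same ultimate monotonicity and the same limit, and densities may be replaced by tails in Definition~\ref{def:prec}.
\end{remark}

\begin{lemma}
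\label{lem:total}
For tame lifetimes, $X\prec Y$ if and only if $h_Y^{-1}/h_X^{-1}$ is ultimately strictly increasing. The relation $\prec$ is a strict total order on the equivalence classes of tame lifetimes. If $X\prec Y$, then
\begin{equation}
\label{eq:astar}
\lim_{t\to+\infty}\frac{\oF_Y(at)}{\oF_X(t)}=\begin{cases}+\infty,&a<a^*,\\ 0,&a>a^*.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
By Remark~\ref{rem:hopital}, $a\in\mathcal{A}$ if and only if $h_Y(at)>h_X(t)$ ultimately, that is, $h_Y^{-1}/h_X^{-1}<a$ ultimately. Let $\ell$ be the limit of $h_Y^{-1}/h_X^{-1}$. If this quotient is ultimately strictly increasing, then $\mathcal{A}=[\ell,+\infty)$. Otherwise $\ell$ is finite and $\mathcal{A}=(\ell,+\infty)$. This proves the first claim, and transitivity follows. If the quotient is ultimately constant, then $\oF_Y(\ell t)/\oF_X(t)$ is ultimately constant. By analyticity it is identically 1, so $X$ and $Y$ are equivalent. Thus the order is total. Finally, the quotient in (\ref{eq:astar}) is ultimately nondecreasing for every $a<a^*$ and ultimately decreasing for $a=a^*$. Lemma~\ref{lem:tame}~a) now gives the limits.
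\end{proof}

\section{Sign variation after many iterations}
\label{sec:sign}
Nothing is assumed about the number of sign changes of $H$ on a bounded interval. We therefore replace the initial parts of both tails by more convenient functions. Fix $\tau_X,\tau_Y\geq0$ and positive, continuous, nonincreasing functions $G_X,G_Y$ on $[0,+\infty)$ such that $G_X=\oF_X$ on $[\tau_X,+\infty)$ and $G_Y=\oF_Y$ on $[\tau_Y,+\infty)$. Given $s\geq5$ and $x\geq0$, let $t\mapsto at+b$ be the tangent line to $c_s$ at $x$. Take $\kappa$ and $H$ as in Lemma~\ref{lem:V}, and put
$$
K(t)=\kappa G_Y(at+b)-G_X(t),\qquad t\geq x.
$$
For a sequence $(s_j,x_j)$ we write $a_j,b_j,\kappa_j,K_j$. Zeros are ignored when counting sign changes.

\begin{lemma}
\label{lem:key}
Let $k\in\{2,3\}$, $\varepsilon\in\{-1,1\}$, $s_j\to+\infty$ and $x_j\geq0$. Assume that, for every $j$,
\begin{itemize}
\item[i)] $K_j$ is not identically zero and changes sign at most $k$ times, and its last sign is $\varepsilon$ if it changes sign exactly $k$ times;
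\item[ii)] $\varepsilon c_{s_j}^{(k)}(x_j)\leq0$ and, if $k=3$, also $c_{s_j}''(x_j)=0$.
\end{itemize}
Then, along a subsequence, one of the following holds:
\begin{itemize}
\item[(A)] $x_j<\tau_X$, and $\kappa_jG_Y(a_jt+b_j)\to G_X(t)$ for all $t\in(2\tau_X,3\tau_X)$;
\item[(B)] $c_{s_j}(x_j)<\tau_Y$, and $\kappa_j^{-1}G_X((t-b_j)/a_j)\to G_Y(t)$ for all $t\in(2\tau_Y,3\tau_Y)$.
\end{itemize}
\end{lemma}
\begin{proof}
We omit the index $j$. For $0\leq i\leq3$, put $\mu_i=\int_x^\infty(t-x)^{n-1-i}H(t)\,dt$. By Lemma~\ref{lem:V}, $V^{(i)}(x)$ is a positive multiple of $(-1)^i\mu_i$. As $V(z)=\oT_{Y,s}(az+b)-\oT_{Y,s}(c_s(z))$, tangency and ii) give
$$
\mu_0=\cdots=\mu_{k-1}=0,\qquad\varepsilon(-1)^k\mu_k\leq0.
$$
Let $K$ change sign at the points $t_1,\ldots,t_d>x$, and put $P(t)=\pm(t-x)^{k-d}\prod_{i=1}^d(t-t_i)$, with the sign chosen so that $PK\geq0$. By i), $\varepsilon(-1)^kP(x)\geq0$. Write $\nu=n-1-k$. Expanding $P$ in powers of $t-x$, we find
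$$
\int_x^\infty(t-x)^\nu P(t)H(t)\,dt=P(x)\mu_k\leq0.
$$
Hence $0<S\leq E_X+E_Y$, where
\begin{align*}
S&=\int_x^\infty(t-x)^\nu|P(t)K(t)|\,dt,\\
E_X&=\int_x^\infty(t-x)^\nu|P(t)|\,|\oF_X-G_X|(t)\,dt,\\
E_Y&=\kappa\int_x^\infty(t-x)^\nu|P(t)|\,|\oF_Y-G_Y|(at+b)\,dt.
\end{align*}
Along a subsequence, either $S\leq2E_X$ throughout or $S\leq2E_Y$ throughout.

In the first case $x<\tau_X$. Multiply $P$ by a positive constant so that $\max_{[0,3\tau_X]}|P|=1$. Then $E_X\leq C(\tau_X-x)^\nu$, with $C=\int_0^{\tau_X}|\oF_X-G_X|$, and therefore
$$
\int_{2\tau_X}^{3\tau_X}|PK|\,dt\leq\frac{S}{(2\tau_X-x)^\nu}\leq2C\,2^{-\nu}\longrightarrow0.
$$
Along a further subsequence, $P$ converges to a nonzero polynomial and $K\to0$ almost everywhere on $(2\tau_X,3\tau_X)$. The functions $\kappa G_Y(at+b)$ are monotone and $G_X$ is continuous, so the convergence holds at every point of this interval. This is (A). In the second case, substituting $at+b$ as the variable and dividing by $\kappa$ exchanges the roles of $X$ and $Y$, and we get (B).
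\end{proof}

\section{Eventual failure rate average ordering}
\label{sec:star}
The first application of Lemma~\ref{lem:key} does not require tameness.

\begin{theorem}
\label{thm:star}
Let $X$ and $Y$ be lifetimes such that $h_X$ and $h_Y$ are ultimately continuous and strictly increasing to $+\infty$, and $h_Y^{-1}/h_X^{-1}$ is ultimately strictly increasing. Then, for all large $s$, $c_s''(0)>0$ and $c_s(x)/x$ is strictly increasing on $(0,+\infty)$.
\end{theorem}
\begin{proof}
Take $p_0>0$ so large that the assumptions hold beyond $p_0$, $\tau_X=h_X^{-1}(p_0)$ and $\tau_Y=h_Y^{-1}(p_0)$. Put
$$
G_X(t)=\oF_X(t\vee\tau_X),\qquad\eta_X=h_X\mathbf{1}_{[\tau_X,+\infty)},\qquad q_X(p)=h_X^{-1}(p\vee p_0),
$$
and likewise for $Y$. For $p>0$, the inequalities $\eta_X(t)\geq p$ and $t\geq q_X(p)$ are equivalent. The quotient $q_Y/q_X$ is nondecreasing.

For $a>0$, the logarithmic derivative of $G_Y(at)/G_X(t)$ is $(\eta_X(t)-\eta_Y(at))/t$. Suppose it is positive at $t_1$ and negative at some $t_2>t_1$. Then $p_1=\eta_X(t_1)$ and $p_2=\eta_Y(at_2)$ satisfy $0<p_1<p_2$ and
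$$
q_Y(p_1)/q_X(p_1)>a>q_Y(p_2)/q_X(p_2),
$$
which is impossible. So, for every $\kappa>0$, the function $\kappa G_Y(at)-G_X(t)$ changes sign at most twice, and two changes come in the order ``$+,-,+$''. Moreover, it cannot vanish on an interval on which $t>\tau_X$ or $at>\tau_Y$, since $q_Y/q_X$ would then equal $a$ on a subinterval of $(p_0,+\infty)$.

We claim that, for large $s$, $c_s''(x)>0$ at every $x\geq0$ where the tangent passes through the origin. Otherwise Lemma~\ref{lem:key} applies with $k=2$, $\varepsilon=1$ and $b_j=0$. Suppose (A) holds. For $t<t'$ in $(2\tau_X,3\tau_X)$, the quotient $G_Y(a_jt')/G_Y(a_jt)$ has a limit in $(0,1)$. It would tend to 1 if $a_j\to0$, and to 0 if $a_j\to+\infty$. So, along a subsequence, $a_j$ and $\kappa_j$ have finite positive limits, and $\kappa G_Y(at)=G_X(t)$ on that interval. This has just been excluded. Alternative (B) is ruled out in the same way, and the claim is proved.

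In particular $c_s''(0)>0$. The function $u(x)=xc_s'(x)-c_s(x)$ satisfies $u(0)=0$ and $u'(x)=xc_s''(x)$, so it is positive for small $x>0$. At a first positive zero we would have $u'\leq0$, contradicting the claim. Hence $u>0$ on $(0,+\infty)$.
\end{proof}

\begin{corollary}
\label{cor:limits}
Let $X\prec Y$ be tame. The following hold for all large $s$.
\begin{itemize}
\item[a)] As $x$ goes from $0$ to $+\infty$, $c_s(x)/x$ increases strictly from $\rho_{s-1}$ to $a^*$. Moreover, $\rho_s\to a^*$ as $s\to+\infty$.
\item[b)] For no $a>0$ and $b\in\mathbb{R}$ is the function $H$ of Lemma~\ref{lem:V} ultimately zero.
\item[c)] If $a^*=1$, then $\dE Y^n/\dE X^n$ decreases strictly to $\lim_{t\to+\infty}\oF_Y(t)/\oF_X(t)$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:star} applies by Lemma~\ref{lem:total}. By (\ref{eq:astar}) and Lemma~\ref{lem:V} with $b=0$, $c_s(x)/x\to a^*$ as $x\to+\infty$. Thus $\rho_{s-1}x<c_s(x)<a^*x$, and taking expectations gives $\rho_{s-1}<\rho_s<a^*$. Next,
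$$
\prod_{i=1}^n\frac{\rho_i}{a}=\frac{\dE Y^n}{a^n\dE X^n}
=\frac{\int_0^\infty t^{n-1}\oF_Y(at)\,dt}{\int_0^\infty t^{n-1}\oF_X(t)\,dt}
\longrightarrow\lim_{t\to+\infty}\frac{\oF_Y(at)}{\oF_X(t)},
$$
because the probability densities proportional to $t^{n-1}\oF_X(t)$ give vanishing mass to bounded sets. If $\lim\rho_s<a<a^*$, the product would tend to 0, contradicting (\ref{eq:astar}). This proves a), and the choice $a=1$ proves c). If $H$ were ultimately zero, the analytic function $c_s$ would be affine on a half-line, hence linear, contradicting a).
\end{proof}

\section{Eventual failure rate ordering}
\label{sec:ifr}
We now consider all the tangent lines of $c_s$.

\begin{lemma}
\label{lem:one}
Let $X\prec Y$ be tame. For all large $s$, either $c_s''>0$ on $[0,+\infty)$, or $c_s''$ has exactly one zero and its sign variation is ``$+,-$''.
\end{lemma}
\begin{proof}
\textit{Step 1 (the modified tails).} If $X$ is exponential, take $\tau_X=0$. Otherwise take $\tau_X>0$ so large that $h_X'>0$ and $\gamma_X$ is strictly monotone on $[\tau_X,+\infty)$. Do the same for $Y$. If $\gamma_X\gamma_Y>0$ ultimately, the function $\chi=\gamma_Y^{-1}\circ\gamma_X$ is definable and increases to $+\infty$. In this case we also arrange that $\tau_Y=\chi(\tau_X)$ and that
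$$
\Theta(t)=\oF_X(t)/\oF_Y(\chi(t))
$$
is monotone on $[\tau_X,+\infty)$.

Let $m_X=1/r_X$ on $[\tau_X,+\infty)$, and extend $m_X$ to $[0,\tau_X]$ along its tangent line. The extension is positive, since its value at 0 is $\tau_X^2h_X'(\tau_X)/h_X(\tau_X)^2$ when $\tau_X>0$. Extend the tail accordingly, by $G_X'=-G_X/m_X$. Then $m_X'(t)=\gamma_X(t\vee\tau_X)$. Define $m_Y$ and $G_Y$ in the same way.

\smallskip\noindent
\textit{Step 2 (the sign variation of $K$).} Given $\kappa>0$, the function $\psi=G_Y^{-1}\circ(G_X/\kappa)$ is defined on a maximal half-line $[t_0,+\infty)$ with $t_0\geq0$. For $t\geq x\vee t_0$, $K(t)$ has the sign of $\psi(t)-at-b$. If $t_0>x$, then $K<0$ on the closed interval $[x,t_0]$, which therefore contributes no sign change. Differentiating,
\begin{equation}
\label{eq:psi}
\psi'=\frac{m_Y\circ\psi}{m_X},\qquad\psi''=\frac{\psi'}{m_X}\left(m_Y'\circ\psi-m_X'\right).
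\end{equation}
If $\gamma_X\gamma_Y\leq0$ ultimately, $\psi''$ has constant sign. Otherwise, write $t'=t\vee\tau_X$. Up to a fixed factor $\pm1$, $\psi''(t)$ has the sign of
$$
W(t)=(\psi(t)\vee\tau_Y)-\chi(t').
$$
If $W(t)>0$, then $\psi(t')\geq\psi(t)>\chi(t')$, which means that $\kappa>\Theta(t')$. If $W(t)<0$, then $\chi(t')>\tau_Y$, so $t'=t$ and $\psi(t')<\chi(t')$, which means that $\kappa<\Theta(t')$.

As $\Theta$ is monotone, in all cases there is $\varepsilon\in\{-1,1\}$, independent of $\kappa$, such that $\varepsilon\psi''$ is never positive at one point and negative at a later one. Then $\varepsilon(\psi'-a)$ cannot take the signs ``$-,+,-$'' at three increasing points. By the mean value theorem, $\varepsilon K$ cannot take the signs ``$+,-,+,-$''. Together with Corollary~\ref{cor:limits}~b), this gives condition i) of Lemma~\ref{lem:key}, with $k=3$, for all large $s$ and all $x\geq 0$.

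\smallskip\noindent
\textit{Step 3 (excluding (A) and (B)).} Suppose (A) holds. Then $\tau_X>0$, so $X$ is not exponential. As $G_Y$ is bounded, $\kappa_j$ stays away from 0. To see that it is also bounded, put $Q_X(u)=G_X^{-1}(e^{-u})$, so that $Q_X''/Q_X'=m_X'\circ Q_X$, and define $Q_Y$ likewise. Taking inverse functions in (A),
$$
Q_j(u)=\frac{Q_Y(u+\log\kappa_j)-b_j}{a_j}\longrightarrow Q_X(u)
$$
on a nondegenerate compact interval. If $\kappa_j\to+\infty$ along a subsequence, then $Q_j''/Q_j'\to0$ uniformly on this interval, because $\gamma_Y\to0$. The limit $Q_X$ would be affine there, which is false since $m_X'$ has no zeros.

We may thus assume that $\kappa_j\to\kappa\in(0,+\infty)$. Then $a_jt+b_j\to\psi(t)$ on $(2\tau_X,3\tau_X)$. Hence $a_j\to a>0$, $b_j\to b$ and $\psi(t)=at+b$ on this interval. By (\ref{eq:psi}), $m_Y'(at+b)=\gamma_X(t)$ is strictly monotone there, which forces $at+b\geq\tau_Y$. So
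\begin{equation}
\label{eq:same}
\kappa\oF_Y(at+b)=\oF_X(t)
\end{equation}
on the interval and, by analyticity, for all larger $t$. Under (B), the same argument with $X$ and $Y$ exchanged again gives $a_j\to a>0$, $b_j\to b$ and (\ref{eq:same}). In both cases the sequence $x_j$ is bounded.

Comparing (\ref{eq:same}) with (\ref{eq:astar}) and using Lemma~\ref{lem:tame}~a), we get $a=a^*$. By Corollary~\ref{cor:limits}~a),
$$
(\rho_{s_j-1}-a_j)x_j\leq b_j=c_{s_j}(x_j)-a_jx_j\leq(a^*-a_j)x_j,
$$
and both bounds tend to 0. So $b=0$, and (\ref{eq:same}) contradicts $a^*\in\mathcal{A}$.

\smallskip
It now follows from Lemma~\ref{lem:key} that, for large $s$, $\varepsilon c_s'''>0$ at every zero of $c_s''$. There is therefore at most one such zero, and it is simple. Finally, $c_s''(0)>0$ by Theorem~\ref{thm:star}.
\end{proof}

We can now prove the main result. By Lemma~\ref{lem:total}, it covers every pair of tame lifetimes that are not equivalent.

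\begin{theorem}
\label{main}
Let $X$ and $Y$ be tame lifetimes with $X\prec Y$. There exists $s_0$, depending on the pair, such that the following hold for every $s\geq s_0$.
\begin{itemize}
\item[a)] $X$ is smaller than $Y$ in the $s$-IFRA, $s$-NBU, $s$-NBUFR and $s$-NBAFR orderings, and $Y$ is not smaller than $X$ in any of the five orderings.
\item[b)] If the pair is not exceptional, then $X\leIFR Y$.
\item[c)] If the pair is exceptional, then $c_s$ is first strictly convex and then strictly concave, so $X$ and $Y$ are not $s$-IFR comparable.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:star}, $X\leIFRA Y$ and $c_s(x)>xc_s'(0)$ for $x>0$. The strict inequality excludes the reverse $s$-NBAFR relation, so a) holds.

It remains to decide between the two shapes in Lemma~\ref{lem:one}. If $a^*=+\infty$, then $c_s(x)/x\to+\infty$, so $c_s$ is not ultimately concave and is therefore convex. Otherwise, rescale $Y$ so that $a^*=1$. Then $\Delta(x)=c_s(x)-x$ is negative and $c_s'(x)\to1$. If $c_s$ is convex, $\Delta$ is strictly decreasing. If it is not, $\Delta$ ultimately increases strictly to a finite limit $b\leq0$. Put
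$$
\kappa_s=\frac{\dE X^n}{\dE Y^n},\qquad R_b(t)=\frac{\oF_Y(t+b)}{\oF_X(t)},\qquad L_b=\lim_{t\to+\infty}R_b(t).
$$
By Lemma~\ref{lem:V}, $\Delta-b$ and $\kappa_sR_b-1$ have the same ultimate sign. So $c_s$ fails to be convex if and only if there is $b\leq0$ such that
\begin{equation}
\label{eq:obst}
\kappa_sR_b<1\mbox{ ultimately},\qquad\mbox{and}\qquad\kappa_sR_{b'}>1\mbox{ ultimately, for each }b'<b.
\end{equation}
By Corollary~\ref{cor:limits}~c), $1/\kappa_s$ decreases strictly to $L_0$, so $\kappa_sL_0<1$. Moreover, a number $b\leq 0$ lies in $\mathcal{B}$ if and only if $r_Y(t+b)\geq r_X(t)$ ultimately. Since $r_Y$ is ultimately monotone, $\mathcal{B}$ is an interval containing 0, and
\begin{equation}
\label{eq:dfr}
b^*=-\infty\quad\mbox{if $r_Y$ is ultimately nonincreasing.}
\end{equation}
Let $\lambda$ be the limit of $r_Y$. When $\lambda$ is finite, $L_b=e^{-\lambda b}L_0$.
\begin{description}
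\item[{\rm\textit{Case 1} ($\lambda<+\infty$ and $\lambda L_0=0$)}] Here $\kappa_sL_b<1$ for every $b$, so (\ref{eq:obst}) fails. The pair is not exceptional, because $b^*=-\infty$. This follows from (\ref{eq:dfr}) if $\lambda=0$, and from $R_b\to0$ if $L_0=0$.

\item[{\rm\textit{Case 2} ($\lambda<+\infty$ and $\lambda L_0>0$)}] All the $L_b$ are positive, so the pair is exceptional exactly when $b^*=0$. The only candidate in (\ref{eq:obst}) is $b_s=\lambda^{-1}\log(\kappa_sL_0)$, which is negative and tends to 0. It satisfies the second condition. The first one says that $R_{b_s}$ ultimately stays strictly below its limit, that is, $b_s\notin\mathcal{B}$. For large $s$, this is equivalent to $b^*=0$.

\item[{\rm\textit{Case 3} ($\lambda=+\infty$)}] Now $R_{b'}/R_b\to+\infty$ whenever $b'<b$. Hence $L_b=0$ for $b^*<b\leq0$, and $L_b=+\infty$ for $b<b^*$. So (\ref{eq:obst}) holds for some $b\leq 0$ exactly when $b^*$ is finite and $\kappa_sR_{b^*}<1$ ultimately. This is true if $b^*=0$. If $-\infty<b^*<0$, then $L_0=0$ and $\kappa_s\to+\infty$, so for large $s$ it is true exactly when $L_{b^*}=0$.
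\end{description}
In each case, for large $s$, convexity fails exactly for the exceptional pairs.
\end{proof}

The use of an asymptote to rule out convexity is due, for $s=1$, to Arab, Hadjikyriakou and Oliveira~\cite{AHO2}. The proof above shows that, for tame lifetimes and large $s$, approaching an asymptote from the wrong side is the only obstruction.

\begin{corollary}
\label{cor:dfr}
If $X\prec Y$ are tame and $r_Y$ is ultimately nonincreasing, then $X\leIFR Y$ for all large $s$. In particular, any two tame lifetimes with ultimately nonincreasing failure rates are $s$-IFR comparable for all large $s$.
\end{corollary}
\begin{proof}
By (\ref{eq:dfr}), the pair is not exceptional.
\end{proof}

\begin{corollary}
If $X$ is tame, then $r_{X,s}$ is monotone on $[0,+\infty)$ for all large $s$.
\end{corollary}
\begin{proof}
The claim is that $X$ is $s$-IFR comparable with a standard exponential variable $E$. By Theorem~\ref{main} and Corollary~\ref{cor:dfr}, only the case $E\prec X$ with $a^*<+\infty$ needs a comment. In that case $r_X$ tends to $1/a^*$ from above, so it is ultimately decreasing, and Corollary~\ref{cor:dfr} applies.
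\end{proof}

\begin{remark}
Oscillating tails have to be excluded. If $X$ is standard lognormal and $f_Y(t)=f_X(t)(1+\frac12\sin(2\pi\log t))$, then $X$ and $Y$ have the same moments (Heyde~\cite{Heyde}). By (\ref{eq:rho}), $c_s'(0)=1$ and $\dE c_s(X_s)=\dE X_s$ for $s\geq2$. So $c_s(x)-xc_s'(0)$ takes both signs, and the pair is not comparable in any of the five orderings, for any $s\geq2$.
\end{remark}

\begin{remark}
No value of $s_0$ works for all tame pairs. By the computation in Proposition~3.1 of \cite{AHO1}, the maximum of two independent exponential variables with rates 1 and $\lambda\neq1$ acquires a decreasing failure rate only after a number of iterations that tends to infinity as $\lambda\to1$.
\end{remark}

\section{Ordering patterns over finitely many iterations}
\label{sec:pattern}
In this section the lifetimes need not be tame. If $X$ and $Y$ are not equivalent, put $w_s=1$ if $X\leIFR Y$, $w_s=-1$ if $Y\leIFR X$, and $w_s=0$ otherwise. The counterexample in \cite{AHO1} has $(w_1,w_2)=(1,0)$.

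\begin{theorem}
\label{thm:pattern}
A finite sequence $(w_1,\ldots,w_m)\in\{-1,0,1\}^m$ is produced by some pair of non-equivalent lifetimes if and only if $w_iw_j\neq-1$ whenever $|i-j|\leq2$.
\end{theorem}
\begin{proof}
\textit{Necessity.} Let $w_s=1$. The function $c_s(x)-\rho_sx$ is convex, vanishes at 0, is not identically zero, and has mean zero with respect to $X_s$. So its sign variation is ``$-,+$''. Its product with the strictly increasing function $c_s(x)+\rho_sx$ then has positive mean. By (\ref{eq:rho}), this says that $\rho_{s+1}>\rho_s$. If $c_{s+1}$ were concave, then $c_{s+1}(x)\leq\rho_sx$, and taking expectations would give $\rho_{s+1}\leq\rho_s$. By (\ref{eq:second}), $c_{s+2}''(0)$ has the sign of $\rho_{s+1}-\rho_s$, so $c_{s+2}$ is not concave either. The case $w_s=-1$ is symmetric.

\smallskip\noindent
\textit{Sufficiency.} It is enough to produce the pattern at the steps $s=3,\ldots,m+2$, and then to replace $X,Y$ by $X_3,Y_3$. So, for $2\leq n\leq m+1$, we want the outcome $v_n=w_{n-1}$ at step $s=n+1$. We will take $X$ lognormal and $Y$ piecewise lognormal, both with a large variance parameter $N$.

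\smallskip\noindent
\textit{Step 1 (the construction).} By the assumption, we can choose signs $\epsilon_0,\ldots,\epsilon_{m+1}\in\{-1,1\}$ with $\epsilon_{n-2}=\epsilon_{n-1}=\epsilon_n=v_n$ whenever $v_n\neq0$. Start with the step function equal to $\epsilon_j10^{-j-1}$ on $[j,j+1)$ and to 0 outside $[0,m+2)$. For $2\leq n\leq m+1$ and a small $\delta>0$, reset its value on $(n-\delta,n+\delta)$ to $\epsilon_n10^{-n-1}$ if $v_n\neq0$, and to $-\epsilon_n10^{-n-1}$ if $v_n=0$. Call the result $d$. Let $D$ be the $C^1$ function with $D''=d$ and $D=0$ on $(-\infty,0]$, and put
\begin{align*}
I_n(p)&=\int_n^p(q-n)d(q)\,dq,\\
\Xi_D(q)&=D(q)-D(n-1)+(n-1-q)\bigl(D(n)-D(n-1)\bigr).
\end{align*}
If $\delta$ is small enough and $v_n\neq0$, then
\begin{equation}
\label{eq:cond}
v_nI_n>0\ \mbox{ on }[n-1,+\infty)\setminus\{n\},\qquad v_n\Xi_D>0\ \mbox{ on }[n-2,n-1).
\end{equation}
Indeed, $v_nd>0$ on $[n-\frac12,n+\frac12]$, which gives the first inequality there. For the other $p\geq n-1$, we have $v_nI_n(p)\geq10^{-n-1}/8$ before the resetting, because $\sum_{i\geq1}(i+1)10^{-i}<\frac14$. Also, $\Xi_D(q)/(n-1-q)$ is the integral of $d$ against the tent function of height 1 with nodes $q,n-1,n$. So its product with $v_n$ is at least $10^{-n}/2$ before the resetting. The resetting changes these quantities by $O(\delta)$, uniformly. If $v_n=0$, then $I_n(n+\frac\delta2)$ and $I_n(n+\frac12)$ have opposite signs for small $\delta$.

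Let $\Lambda_X(q)=q^2/2$ and $\Lambda_Y=\Lambda_X+D$. For either of these functions $\Lambda$, let $\Psi$ be its Legendre transform, and let $Z$ be the lifetime whose logarithm has density $f$ proportional to $e^{-N\Psi(z/N)}$. This defines $X$ and $Y$.

\smallskip\noindent
\textit{Step 2 (asymptotics as $N\to+\infty$).} Fix $n$. Describe a point $x=e^z$ by the parameter $p$ such that $z=N\Lambda'(p)$. As $0.9\leq\Lambda''\leq1.1$, we have $f(z+w)/f(z)=e^{-pw-\vartheta w^2/N}$, with $\vartheta=\vartheta(z,w)\in[\frac13,1]$. Put
$$
M_j(x)=\dE\bigl[(Z-x)^j;Z>x\bigr]=x^jf(z)S_j,\qquad S_j=\int_0^\infty(e^w-1)^j\frac{f(z+w)}{f(z)}\,dw.
$$
Let $g=nxM_{n-1}(x)/M_n(0)$ be the density of $\log Z_s$ at $z$, and put
$$
\pi=1-\oT_{Z,s}(x),\qquad\pi^*=\min(\pi,1-\pi),\qquad\xi=x\,r_{Z,s-1}(x)=(n-1)\frac{S_{n-2}}{S_{n-1}}.
$$
By (\ref{eq:second}), $c_s''$ has the sign of $\xi_Y/g_Y-\xi_X/g_X$, computed at points with the same value of $\pi$. Up to an exponential factor, $g$ is a convolution of log-concave functions of $z$, so it is log-concave. As $g'/g=1-\xi$, the positive function $\xi$ is nondecreasing.

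Let the parameter vary with $N$ and have a limit in $[-\infty,+\infty]$, again denoted by $p$. If $j<p<+\infty$, dominated convergence shows that $S_j$ tends to the Beta integral $B(j+1,p-j)$. Hence $\xi\to(p-n+1)_+$, first for finite $p>n-1$ and then, by monotonicity, for all $p$. We integrate $g'/g=1-\xi$ and use log-concavity to dominate the tails of $g$. This gives $\pi\to0$ if $p<n$, $\pi\to1$ if $p>n$, and
\begin{equation}
\label{eq:J}
-\frac1N\log\pi^*\longrightarrow J(p)=\int_n^p\max(q-n,-1)\Lambda''(q)\,dq.
\end{equation}
For finite $p\neq n$ it also gives $g/\pi^*\to|\max(p-n,-1)|$, so that
\begin{equation}
\label{eq:Omega}
\pi^*\xi/g\longrightarrow\Omega(p)=\frac{(p-n+1)_+}{|p-n|}.
\end{equation}
Note that $J_Y-J_X=I_n$ on $[n-1,+\infty)$.

Suppose $v_n=0$. Fix the parameter of $Y$ at a value $\beta>n$. By (\ref{eq:J}), the matching parameter of $X$ tends to the $\alpha>n$ with $J_X(\alpha)=J_Y(\beta)$, and $\alpha-\beta$ has the sign of $I_n(\beta)$. The function $\Omega$ is strictly decreasing on $(n,+\infty)$, where $I_n$ takes both signs. So $c_s''$ takes both signs for large $N$, as required.

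\smallskip\noindent
\textit{Step 3 (the steps with $v_n\neq0$).} We treat $v_n=1$; for $v_n=-1$, exchange $X$ and $Y$. Suppose that, along a sequence $N\to+\infty$, there are points with the same $\pi$ at which $\xi_Y/g_Y\leq\xi_X/g_X$. We may assume that the parameters of $X$ and $Y$ tend to $\alpha$ and $\beta$ in $[-\infty,+\infty]$. Then $J_X(\alpha)=J_Y(\beta)$, and $\alpha$ and $\beta$ are either both equal to $n$ or on the same side of $n$. Each of the following cases leads to a contradiction.
\begin{description}
\item[{\rm\textit{Case 1} ($n-1<\beta<+\infty$, $\beta\neq n$)}] By (\ref{eq:cond}), $J_X(\alpha)>J_X(\beta)$, so $\beta$ lies strictly between $n$ and $\alpha$. Then $\Omega(\beta)>\Omega(\alpha)$, contradicting (\ref{eq:Omega}).

\item[{\rm\textit{Case 2} ($\alpha=\beta=n$)}] For either lifetime, $\xi\to1$, and $\Lambda''$ is a constant $\sigma^2$ near $n$. For parameters near $n$, $x^nf(z)$ is proportional to $\varphi(\zeta)$, where $\zeta=(z-N\Lambda'(n))/(\sigma\sqrt N)$ and $\varphi,\Phi$ are the standard normal density and distribution function. Let $\zeta_N$ correspond to the given point. On the window $|\zeta|\leq|\zeta_N|+N^{1/4}$ we have $S_{n-1}\to1/n$ uniformly, so $g$ is asymptotically proportional to $\varphi(\zeta)$ there. By log-concavity, the mass outside the window is negligible compared with either tail at $\zeta_N$. Hence $\sigma\sqrt N\,g\sim\varphi(\zeta_N)$ and $\pi^*\sim\Phi(-|\zeta_N|)$. Since $\varphi\circ\Phi^{-1}$ is concave and increasing on $[0,\frac12]$, it follows that $\sigma\sqrt N\,g\sim\varphi(\Phi^{-1}(\pi^*))$. Therefore $g_X/g_Y\to\sigma_Y/\sigma_X>1$, a contradiction.

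\item[{\rm\textit{Case 3} ($\beta\leq n-1$)}] Here $J_X(\alpha)\geq J_Y(n-1)>J_X(n-1)$, so $\alpha<n-1$. By Laplace's method, $N^{-1}\log M_j(x)$ tends to $\Lambda(j)$ if $p\leq j$, and to $\Lambda(p)-(p-j)\Lambda'(p)$ if $p\geq j$ is finite. Moreover, for $p\leq n-1$,
$$
\frac{\xi}{g}=\frac{(n-1)M_n(0)M_{n-2}(x)}{nM_{n-1}(x)^2},\qquad J(p)=\Lambda(n)-\Lambda(n-1)-\Lambda'(p).
$$
Defining $\Xi_\Lambda$ in the same way as $\Xi_D$, and with $0\cdot\infty=0$, we obtain
$$
\frac1N\log\frac\xi g\longrightarrow\min_{n-2\leq q\leq n-1}\bigl\{\Xi_\Lambda(q)+(q-n+2)J(p)\bigr\},
$$
where the minimum is attained only at $q=p\vee(n-2)$. The expression in braces for $Y$ exceeds the one for $X$ by $\Xi_D(q)$. By (\ref{eq:cond}), this is positive except at $q=n-1$, where it is zero. As $n-1$ is not the minimizer for $X$, the limit is strictly larger for $Y$, a contradiction.

\item[{\rm\textit{Case 4} ($\alpha=\beta=+\infty$)}] Beyond $m+2$, $D$ is affine, say with slope $A$. So there is a constant $C_N$ such that $\oT_{Y,s}(e^{NA}x)=C_N\oT_{X,s}(x)$ for $x\geq e^{N(m+2)}$. Applying (\ref{eq:J}) and (\ref{eq:cond}) at $p=m+2$ shows that $C_N<1$ for large $N$. The point of $Y$ matching $x$ is therefore $e^{NA}x'$, with $e^{N(m+2)}<x'<x$. Put $\gamma_j=(1/r_{X,j})'$. Since $(1-\pi)\xi/g=r_{Z,s-1}/r_{Z,s}=1+(1/r_{Z,s})'$, our supposition reads $\gamma_s(x')\leq\gamma_s(x)$.

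However, every $\gamma_j$ is strictly decreasing on $[1,+\infty)$ when $N\geq3$. For $j=0$ this follows from $\gamma_0=(1+p)^{-1}-N^{-1}(1+p)^{-2}$, where $p=N^{-1}\log x$. It passes from $j$ to $j+1$ because $(\oT_{X,j}/r_{X,j})'=-(1-\gamma_j)\oT_{X,j}$, so that
$$
\frac{1}{1+\gamma_{j+1}(x)}=\frac{r_{X,j+1}(x)}{r_{X,j}(x)}=\frac{\int_x^\infty(1-\gamma_j)\oT_{X,j}\,dt}{\int_x^\infty\oT_{X,j}\,dt}
$$
is strictly increasing (compare Goldstein and Wachter~\cite{GW} for the corresponding fact with $\gamma_j$ increasing).
\end{description}
Thus $c_s''>0$ on $(0,+\infty)$ for large $N$. Only finitely many values of $n$ are involved, so one value of $N$ serves for all of them.
\end{proof}

\section{Some applications}
\label{sec:app}
Applying Theorem~\ref{main} usually amounts to computing a limit, since a positive definable function that tends to 0 is ultimately strictly decreasing.

\subsection{Comparing distributions from different families}
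\begin{proposition}
\label{prop:tails}
Let $X$ and $Y$ be tame and suppose that, after rescaling,
$$
f_X(t)\sim C_Xt^{\alpha_X}e^{-t^{\beta_X}},\qquad f_Y(t)\sim C_Yt^{\alpha_Y}e^{-t^{\beta_Y}},\qquad t\to+\infty,
$$
with $\beta_X,\beta_Y>0$. Assume that $\beta_X>\beta_Y$, or that $\beta_X=\beta_Y$ and $\alpha_X>\alpha_Y$. Then, for all large $s$, $X\leIFRA Y$, and $X\leIFR Y$ holds unless $\beta_X=\beta_Y>1$, in which case it fails.
\end{proposition}
\begin{proof}
If $\beta_X>\beta_Y$, then $\mathcal{A}$ is empty. If $\beta_X=\beta_Y=\beta$, then $\mathcal{A}=[1,+\infty)$. In this case, for $b<0$, the quotient $f_Y(t+b)/f_X(t)$ tends to 0 when $\beta\leq1$, giving $b^*=-\infty$. It tends to $+\infty$ when $\beta>1$, giving $b^*=0$.
\end{proof}

Inverse Gaussian distributions have $\beta=1$ and $\alpha=-3/2$. For a Gompertz $X$, or a lognormal $Y$, paired with any of the tails above, $\mathcal{A}$ is empty. Denote by $W(\beta)$ the Weibull distribution with shape $\beta$. Whatever the remaining parameters, any two distributions taken from different places in the chain
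$$
\mbox{Gompertz}\prec W(\beta>1)\prec\mbox{Gamma}\prec\mbox{inverse Gaussian}\prec W(\beta<1)\prec\mbox{lognormal}
$$
are therefore $s$-IFR ordered, in the indicated direction, for all large $s$.

\subsection{Comparing two parallel systems}
Consider a parallel system of independent exponential components whose smallest rate is attained only once. Rescale this rate to 1, list the rates in increasing order, and extend the list indefinitely with the value $+\infty$.

\begin{proposition}
\label{prop:parallel}
Let $X$ and $Y$ be the lifetimes of two such systems, of any sizes, with distinct lists $(\lambda_i)$ and $(\theta_i)$. If $\theta_i<\lambda_i$ at the first index where the lists differ, then $X\leIFR Y$ for all large $s$.
\end{proposition}
\begin{proof}
Both tails are asymptotic to $e^{-t}$. The distribution functions are $\prod_j(1-e^{-\lambda_jt})$ and $\prod_j(1-e^{-\theta_jt})$, and the logarithm of their quotient is asymptotic to a positive multiple of $e^{-\theta_it}$. So $\oF_Y/\oF_X$ tends to 1 from above. Hence $\mathcal{A}=[1,+\infty)$ and $X\prec Y$. Likewise, $e^t\oF_Y(t)$ tends to 1 from above, so $r_Y$ ultimately decreases to 1. Corollary~\ref{cor:dfr} concludes the proof.
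\end{proof}

For $s=1$ these systems are not comparable in the convex transform order \cite{AHO2}. After enough iterations any two of them are comparable, and the order is lexicographic. For two components, its direction is opposite to that of the $1$-IFRA comparison proved by Kochar and Xu~\cite{KX11}.

\end{document}
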